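# Estimating the Value of the Best Basis in a Matroid Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $n$ stochastic arms and a known matroid of rank $k$ on them. Earlier work asks for a basis of nearly maximum mean weight. We ask only for a number: the average weight of the best basis, to within $\varepsilon$. The cost of this task depends sharply on the matroid. For regular matroids, which include all graphic and cographic matroids, and for partition matroids, the worst-case sample complexity is $\frac nk\varepsilon^{-2}$ up to a power of $\ln\frac{n}{k\varepsilon}$. This saves almost a factor of $k$ over the best bound for finding a basis. For binary matroids, and for matroids over any other fixed finite field, it is $\Theta(n\varepsilon^{-2})$, so nothing can be saved. We also show that a polynomial saving is possible for rational matroids with $n=O(k)$ and subdeterminants $e^{O(k)}$.

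## 1 Introduction

In a pure exploration problem, a learner samples stochastic arms in order to select a good feasible set of them. Chen et al. [CLK+14] introduced the problem for general constraints. Chen, Gupta and Li [CGL16] gave nearly optimal algorithms when the feasible sets are the bases of a matroid. This model covers top-$k$ selection, selection with group quotas, and spanning trees.

The analysis in [CGL16] tracks the average weight of the best basis and shows that discarding arms does not lower it by much. That quantity is also useful in its own right. An operator may want to know how good the best spanning tree is before paying to identify it. We ask whether this number is cheaper to learn than the basis.

**Definition 1.1** (Basis-Value). We are given a matroid $\mathcal M$ of rank $k\ge1$ on a set $S$ of $n$ arms. Arm $e$ has an unknown reward distribution on $[0,1]$ with mean $\mu_e$. Let
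$$\mathrm{val}=\frac1k\max_{B\text{ a basis}}\ \sum_{e\in B}\mu_e .$$
For $0<\varepsilon\le 1/2$, the goal is to output a number within $\varepsilon$ of $\mathrm{val}$ with probability at least $2/3$. We write $\mathsf{SC}(\mathcal M,\varepsilon)$ for the least worst-case expected number of samples that achieves this.

Taking the median of $O(\ln\delta^{-1})$ runs gives confidence $1-\delta$. Throughout, $d=n/k$.

One can always find a basis of nearly optimal average weight and then sample it. By [CGL16], this takes $O((n+k\ln k\ln\ln k)\varepsilon^{-2})$ samples. Finding such a basis requires $\Omega(n\varepsilon^{-2})$ samples already for top-$k$ selection with $k\le n/2$ [ZCL14]. To our knowledge, no better method for Basis-Value has been considered for general matroids.

### 1.1 Regular and Partition Matroids

A matroid is *regular* if it is representable over every field.

**Theorem 1.2** (Main Upper Bound). *If $\mathcal M$ is a regular matroid or a partition matroid, then*
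$$\mathsf{SC}(\mathcal M,\varepsilon)=O\big(d\,\varepsilon^{-2}\ln^5(d/\varepsilon)\big).$$

When $n=O(k)$, as for spanning trees of a connected simple planar graph, the bound does not depend on the size of the instance. It is optimal up to the logarithmic factor, by the following proposition.

**Proposition 1.3.** *If $\mathcal M$ has $b$ disjoint bases and $\varepsilon\le1/12$, then $\mathsf{SC}(\mathcal M,\varepsilon)=\Omega(b\varepsilon^{-2})$.*

For every $n$ and $k$, there are graphic matroids and uniform matroids with $b=\lfloor d\rfloor$.

### 1.2 Matroids over Finite Fields

Theorem 1.2 fails as badly as possible for matroids that are representable over just one prescribed finite field.

**Theorem 1.4** (Main Lower Bound). *For every prime $p$ there is $c_p>0$ with the following property. For all $k\ge1$, $n\ge2k$ and $\varepsilon\le c_p$, some $\mathbb F_p$-representable matroid with $n$ elements and rank $k$ has*
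$$\mathsf{SC}(\mathcal M,\varepsilon)\ge c_p\,n\varepsilon^{-2}.$$
*Conversely, every matroid has $\mathsf{SC}(\mathcal M,\varepsilon)=O(n\varepsilon^{-2})$.*

Thus passing from regular to binary matroids raises the complexity by a factor of $k$, up to logarithms.

#### 1.2.1 Characteristic Zero

A linear lower bound over the rationals, if there is one for $n=O(k)$, must use very large subdeterminants.

**Theorem 1.5.** *For all $\beta,\varepsilon>0$ there is $c>0$ with the following property. Let $\mathcal M$ be represented over $\mathbb Q$ by a $k\times n$ integer matrix of rank $k$. Suppose that $n\le\beta k$ and that all $k\times k$ subdeterminants have absolute value at most $e^{\beta k}$. Then $\mathsf{SC}(\mathcal M,\varepsilon)=O_{\beta,\varepsilon}(n^{1-c})$.*

We do not claim that this bound is tight.

### 1.3 Prior and Our Techniques

The closest earlier result is the sublinear estimator of Chazelle, Rubinfeld and Trevisan [CRT05] for the weight of a minimum spanning tree. It reads exact edge weights and counts the components of threshold graphs by local search. Replacing each weight by an average of about $\varepsilon^{-2}$ samples gives a bound of about $d\varepsilon^{-4}$, for graphic matroids only.

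For Theorem 1.2, we dismantle the matroid by $O(k)$ elementary operations, guided by Seymour's decomposition theorem [Sey80]. The optimum is the sum of the effects of these operations. At scale $j$ there are $O(k2^{-j})$ operations in expectation. Each effect is a Lipschitz function of the weights and can be computed by reading $O(4^jd)$ of them on average. We then sample scales and noise levels jointly, by multi-index Monte Carlo [Gil08, HNT16].

For Theorem 1.4, we build a matroid whose rank function detects membership in a linear code. A set that encodes a codeword has much smaller rank than a set that encodes a random word. Codes of large dual distance are a standard source of query lower bounds [BHR05]. The bilinear form that we use is the syndrome form of algebraic decoding [Pel92], and codes with good products are familiar from secret sharing [CC06].

Theorem 1.5 uses Lück's bound on small eigenvalues [Lüc94], which Elek [Ele10] applied to estimate ranks of sparse matrices. We combine it with random sparsification of matrix products, as in classical simulations of quantum query algorithms [AA18, BGGS21].

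### 1.4 Other Related Work

For a single uniform matroid, $\mathrm{val}$ is a conditional value at risk. Rates near $\varepsilon^{-2}$ for that quantity are known in nested simulation under regularity assumptions [GH19]. Wang et al. [WBH+22] estimate quantiles and trimmed means in an infinite-armed Gaussian model, and state a rate of about $\varepsilon^{-2.5}$ for trimmed means. Our rate for top-$k$ averages agrees with the nested simulation literature. We have not compared the models in detail.

Rank estimation has also been studied when the matroid itself is hidden behind an oracle [BHJM26]. In our problem the matroid is known and only the weights are hidden.

## 2 Preliminaries

### 2.1 Useful Facts about Matroids

We allow loops, coloops and equal means. For $w\in[0,1]^S$, let $S^{\ge\tau}=\{e:w_e\ge\tau\}$. Let $\mathrm{OPT}(A,w)$ be the maximum weight of an independent subset of $A$. The greedy algorithm gives
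$$\mathrm{OPT}(A,w)=\int_0^1\mathrm{rank}(A\cap S^{\ge\tau})\,d\tau. \tag{1}$$

All Lipschitz constants refer to the $\ell_\infty$ norm. If $g$ is a monotone set function with values in $[0,R]$, then $w\mapsto\int_0^1g(S^{\ge\tau})\,d\tau$ is $R$-Lipschitz. Indeed, raising every weight by at most $\eta$ shifts the thresholds by at most $\eta$. In particular, $\mathrm{val}$ is 1-Lipschitz in the means.

### 2.2 Uniform Sampling

For $\ell\ge0$, let $\hat\mu^\ell$ be the vector of empirical means from $2^\ell$ samples of each arm. Let $\hat\mu^{-1}=0$. Such vectors are generated lazily: an arm is sampled only when its coordinate is read.

## 3 A Multilevel Estimator

### 3.1 Building Blocks

**Lemma 3.1.** *Suppose that $\mathrm{val}=\sum_{j,\ell\ge0}\mathbb E Z_{j,\ell}$, where*

- *$Z_{j,\ell}$ can be generated with $O(2^{j+\ell}d)$ samples in expectation, and*
- *$\mathbb EZ_{j,\ell}^2=O\big(2^{-j-\ell}(j+\ln 2d)\big)$.*

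*Then $\mathsf{SC}(\mathcal M,\varepsilon)=O(d\varepsilon^{-2}\lambda^5)$, where $\lambda=\ln(d/\varepsilon)$.*

> **Algorithm 1: Multilevel**
> 1. Let $L$ be the least positive integer with $2^L\ge C(L+\lambda)^3\varepsilon^{-2}$, for a large constant $C$.
> 2. For each pair with $j+\ell\le L$, average $2^{L-j-\ell}$ independent copies of $Z_{j,\ell}$.
> 3. Return the sum of these averages.

*Proof.* Since $|\mathbb EZ|\le(\mathbb EZ^2)^{1/2}$, the omitted terms contribute at most
$$\sum_{i>L}O\big((i+1)\sqrt{i+\lambda}\;2^{-i/2}\big)=O\big((L+\lambda)^{3/2}2^{-L/2}\big).$$
The variance of the output is $O((L+\lambda)^32^{-L})$. For large $C$, Chebyshev's inequality gives correctness. We have $L=O(\lambda)$, and the expected number of samples is $O(L^22^Ld)$. ∎

The next lemma handles the noise when a function is evaluated by reading weights adaptively.

**Lemma 3.2.** *Let $G$ be a random $R$-Lipschitz function on $[0,1]^S$, independent of the rewards, with $G(0)=0$. Suppose that a procedure evaluates $G$ and, for every fixed $w$, reads at most $N$ coordinates in expectation. Put $Z_\ell=G(\hat\mu^\ell)-G(\hat\mu^{\ell-1})$. Then*
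$$\sum_{\ell\ge0}\mathbb EZ_\ell=\mathbb EG(\mu),\qquad \mathbb EZ_\ell^2=O\big(R^22^{-\ell}\ln(N+2)\big),$$
*and $Z_\ell$ can be generated with $O(2^\ell N)$ samples in expectation.*

*Proof.* Let $A$ be the set of arms read when the procedure runs on $\mu$ or on $\hat\mu^\ell$. Setting both vectors to zero outside $A$ changes neither run. Hence
$$|G(\hat\mu^\ell)-G(\mu)|\le R\max_{e\in A}|\hat\mu^\ell_e-\mu_e|.$$
Applying Lemma A.1 to each of the two runs gives
$$\mathbb E\big(G(\hat\mu^\ell)-G(\mu)\big)^2=O\big(R^22^{-\ell}\ln(N+2)\big).$$
The claims follow by telescoping and the triangle inequality, together with $|Z_0|\le R$. ∎

### 3.2 Partition Matroids

We now prove Theorem 1.2 for partition matroids. Comparing a sample with its two halves is a standard device [BG15]. What we need is that it combines well with noise.

Let block $i$ have $n_i$ arms and capacity $k_i$, where we may assume $1\le k_i\le n_i$. Choose block $i$ with probability $k_i/k$. Put $\alpha=k_i/n_i$ and $m_j=2^j\lceil1/\alpha\rceil$, so that $\mathbb Em_j\le2^{j+1}d$. For a list $w$ of length $m$, the mean of its top $\alpha$ fraction is
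$$\Psi(w)=\frac1{\alpha m}\max\Big\{\langle z,w\rangle:\ z\in[0,1]^m,\ \sum\nolimits_r z_r=\alpha m\Big\}.$$

Draw a list of $m_j$ arms from the block, uniformly with replacement. Let $G_0=\Psi$, and for $j\ge1$ let
$$G_j(w)=\Psi(w)-\tfrac12\Psi(\text{first half of }w)-\tfrac12\Psi(\text{second half of }w).$$
By telescoping and the law of large numbers, $\sum_j\mathbb EG_j(\mu)=\mathrm{val}$. Give each list entry its own fresh samples, and set $Z_{j,\ell}=G_j(\hat\mu^\ell)-G_j(\hat\mu^{\ell-1})$. The cost is as required by Lemma 3.1, and $\sum_\ell\mathbb EZ_{j,\ell}=\mathbb EG_j(\mu)$.

It remains to bound the second moment. Write $m=m_j$, and let $D=\hat\mu^\ell-\hat\mu^{\ell-1}$ on the list. By Lemma A.1,
$$\mathbb E\|D\|_\infty^2=O\big(2^{-\ell}(j+\ln2d)\big).$$
This settles $j=0$, since $\Psi$ is 1-Lipschitz.

For $j\ge1$, condition on the block and on the multiset of pairs $(\hat\mu_r^\ell,\hat\mu_r^{\ell-1})$, and label its members to break ties. The first half of the list is then a uniformly random half of this multiset. Fix a point on the segment from $\hat\mu^{\ell-1}$ to $\hat\mu^\ell$. Let $z$ be the greedy maximizer for the whole list at this point, and let $z'$ combine the greedy maximizers for the two halves.

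Within each half, $z$ and $z'$ are filled in the same order, so one dominates the other. Therefore $\|z-z'\|_1=2|\sigma-\alpha m/2|$, where $\sigma$ is the sum of $z$ over the first half. The variable $\sigma$ has mean $\alpha m/2$ and variance at most $\frac12\sum_rz_r^2\le\alpha m/2$. Hence $\mathbb E\|z-z'\|_1^2\le2\alpha m$.

The derivative of $G_j$ along the segment is $\langle z-z',D\rangle/(\alpha m)$ almost everywhere. Integrating and using Jensen's inequality, the conditional second moment of $Z_{j,\ell}$ is at most $2\|D\|_\infty^2/(\alpha m)\le2^{1-j}\|D\|_\infty^2$. Lemma 3.1 now applies. ∎

## 4 An Algorithm for Regular Matroids

In this section we prove Theorem 1.2 for regular matroids. Discard the loops, and represent $\mathcal M$ by vectors spanning $V=\mathbb F_2^k$.

### 4.1 Notation

We use the following form of Seymour's theorem. Tree versions of that theorem are well known [DK14], and Appendix B derives this one.

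**Lemma 4.1.** *There is a rooted tree with a set $P_t\subseteq V\setminus\{0\}$ of* points *at each node $t$, such that:*

1. *The matroid on $P_t$ is graphic, is cographic, or has at most ten elements.*
2. *The vector of every arm lies in some $P_t$.*
3. *Let $c$ be a child of $t$. The span of the points in the subtree of $c$ meets the span of the points at all other nodes in a subspace $L_c$ of dimension at most two, and $L_c\setminus\{0\}\subseteq P_c\cap P_t$.*
4. *There are at most $k+1$ nodes, and $\sum_t\mathrm{rank}(P_t)\le3k$.*

Label each node as *graphic*, *cographic* or *small* according to item 1. Assign each arm to one pair $(t,p)$, where $p\in P_t$ is its vector.

For a graphic or cographic node, fix a connected graph $\Gamma_t$ with edge set $P_t$ whose cycle matroid or bond matroid, respectively, is the matroid on $P_t$. A simple cographic matroid of rank $r$ has at most $3r$ elements. So the graphs have $O(k)$ vertices in total, and the non-graphic nodes have $O(k)$ points in total.

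Define the volume of a node $t$, of a point $p$ of $t$, and of a vertex $v$ of $\Gamma_t$ by
$$\begin{aligned}
\mathrm{vol}(t)&=d+\#\{\text{arms at }t\},\\
\mathrm{vol}(p)&=\#\{\text{arms at }(t,p)\}+d\cdot\#\{\text{children }c\text{ of }t: p\in L_c\}+d\cdot\mathbf 1[t\text{ is not graphic}],\\
\mathrm{vol}(v)&=d+\sum\nolimits_{p\ni v}\mathrm{vol}(p).
\end{aligned}$$
Each kind of volume sums to $O(n)$ over the whole tree.

Let $K$ be a set of nodes that contains the root. Detaching each node of $K$ from its parent splits the tree into *pieces*, each with its top node in $K$. The *branch* $B_c$ consists of the arms assigned to $c$ or to a descendant of $c$ in the same piece.

Given weights $w$, we define weights on points.

- For $c\notin K$ and $p\in L_c\setminus\{0\}$, let $x^c_p$ be the largest $\tau$ such that $B_c\cap S^{\ge\tau}$ spans $p$.
- For $p\in P_t$, let $y^t_p$ be the maximum of the weights of the arms at $(t,p)$ and of the numbers $x^c_p$, over children $c\notin K$ of $t$ with $p\in L_c$.

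An empty maximum is zero. All these numbers are 1-Lipschitz in $w$.

**Lemma 4.2.** *For every node $t$, with the sum taken over its children $c\notin K$,*
$$\mathrm{OPT}(B_t,w)=\mathrm{OPT}(P_t,y^t)+\sum_c\big(\mathrm{OPT}(B_c,w)-\mathrm{OPT}(L_c\setminus\{0\},x^c)\big).$$

*Proof.* Fix $\tau>0$. Let $W$ be the span of the arms at $t$ with weight at least $\tau$. Let $W_c$ be the span of $B_c\cap S^{\ge\tau}$, and let $F_c=W_c\cap L_c$.

Suppose that a sum of vectors, one from each $W_c$, lies in the span of $P_t$. By Lemma 4.1(3), each summand lies in $F_c$. Hence
$$\dim\Big(W+\sum_cW_c\Big)=\dim\Big(W+\sum_cF_c\Big)+\sum_c(\dim W_c-\dim F_c).$$
The points with $y^t_p\ge\tau$ span $W+\sum_c F_c$, and those with $x^c_p\ge\tau$ span $F_c$. Integrate over $\tau$ and use (1). ∎

### 4.2 Dismantling the Matroid

We maintain the set $K$, a set of *frozen* points, and a set $Z_t$ of *marked* vertices in each graph $\Gamma_t$. Initially $K$ contains only the root, no point is frozen, and each $Z_t$ consists of one fixed vertex.

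Let $\bar y^t$ be $y^t$ with its frozen coordinates set to zero. For a small node, put $\psi_t(y)=\mathrm{OPT}(P_t,y)$. For a graphic or cographic node, identify all vertices of $Z_t$, and let $\psi_t(y)$ be the optimum of the cycle or bond matroid of the resulting graph. Define
$$\Phi(w)=\sum_{t\in K}\Big[\psi_t(\bar y^t)+\sum_{c\notin K\text{ child of }t}\big(\mathrm{OPT}(B_c,w)-\mathrm{OPT}(L_c\setminus\{0\},x^c)\big)\Big].$$
By Lemma 4.2, initially $\Phi(w)=\mathrm{OPT}(S,w)$.

Let $s_j=2^jd$, and let $J$ be the least integer with $s_J>n$. The following procedure takes no samples.

> **Algorithm 2: Dismantle**
>
> Draw an independent uniform $U_v\in(0,1)$ for every vertex $v$. For $j=J-1,\dots,0$, perform the following operations one at a time, in a fixed order.
> 1. **Cut.** Scan the nodes from the leaves upward. Add $c$ to $K$ if $c$ and its descendants in the same piece have total volume at least $s_j$.
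> 2. **Freeze.** At the nodes of $K$, freeze each unfrozen point with $\mathrm{vol}(p)\ge s_j$.
> 3. **Mark.** At the nodes of $K$, mark each unmarked vertex with $U_v\le\mathrm{vol}(v)/s_j$.

The cuts and freezes do not depend on $U$. After round $0$, every node is in $K$, every point of a non-graphic node is frozen, and every vertex is marked. So $\Phi=0$ at the end.

Let the *effect* $\Delta_o(w)$ of an operation $o$ be the value of $\Phi(w)$ before it minus the value after it. For every outcome of $U$,
$$\mathrm{OPT}(S,w)=\sum_o\Delta_o(w). \tag{2}$$

### 4.3 Analysis of the Sample Complexity

**Lemma 4.3.** *Condition on the event that operation $o$ is performed in round $j$. Then $\Delta_o$ is $O(1)$-Lipschitz and $\Delta_o(0)=0$. For every fixed $w$, the value $\Delta_o(w)$ can be computed by reading $O(4^jd)$ weights in expectation.*

*Proof.* Clearly $\Phi(0)=0$ at all times. Let $t$ be the top of the piece in which $o$ acts.

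**Formulas for the effect.** Consider a connected graph with edge weights $y$ in $[-1,1]$. Let $\mathrm{mst}_Z(y)$ be the maximum weight of a spanning tree after the vertices of $Z$ are identified. Then $\psi_t(y)=\mathrm{mst}_{Z_t}(y)$ at a graphic node, and $\psi_t(y)=\sum_py_p+\mathrm{mst}_{Z_t}(-y)$ at a cographic node.

Let the *bottleneck* $\beta(u,Z)$ be the maximum, over paths from $u$ to $Z$, of the least weight on the path. Set it to $1$ if $u\in Z$, and to $-1$ if there is no such path. It is 1-Lipschitz in $y$. Comparing connectivity at each threshold gives two facts.

(a) If $Z\neq\emptyset$ and $v\notin Z$, then $\mathrm{mst}_Z(y)-\mathrm{mst}_{Z\cup\{v\}}(y)=\beta(v,Z)$.

(b) For an edge $p=uv$, up to a term that does not depend on $y_p$,
$$\mathrm{mst}_Z(y)=\max\Big\{y_p,\ \min\big(\beta(u,Z\cup\{v\}),\,\beta(v,Z\cup\{u\})\big)\Big\},$$
where the bottlenecks are computed with $p$ deleted.

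By (a), the effect of a mark is one bottleneck. A freeze changes one coordinate of $\bar y^t$, so its effect is given by (b).

Now consider a cut at $c$. Let $b$ be the child of $t$ whose subtree contains $c$. By Lemma 4.2, the new piece contributes $\mathrm{OPT}(B_c,w)$ to $\Phi$. The effect has three parts.

- The weights $x^b$ change (to zero if $b=c$). This changes $\mathrm{OPT}(L_b\setminus\{0\},x^b)$, which is 2-Lipschitz both before and after the cut.
- At most three coordinates of $\bar y^t$ change. We apply (b) to them one at a time.
- The term $\mathrm{OPT}(B_b,w)$ is replaced by $\mathrm{OPT}(B_c,w)+\mathrm{OPT}(B_b\setminus B_c,w)$. By (1), the difference is the integral of the dimension of the intersection of two spans. This intersection lies in $L_c$ and is monotone in the set $S^{\ge\tau}$. So the difference is 2-Lipschitz.

At a small node we do not need (b), because $\psi_t$ itself is 10-Lipschitz. In every case, $\Delta_o$ is $O(1)$-Lipschitz.

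**Cost of evaluation.** Let $K_{j+1}$ be the set $K$ after round $j+1$, with the convention $K_J=\emptyset$. Throughout round $j$, every node $c\notin K_{j+1}$ has $|B_c|<s_{j+1}$. If $t\notin K_{j+1}$, we simply read the whole piece.

Suppose instead that $t\in K_{j+1}$. In the case of a cut, we read all of $B_b$, which has fewer than $s_{j+1}$ arms. Computing a coordinate $\bar y^t_p$ takes at most $2^{j+1}\mathrm{vol}(p)$ reads, since each child branch has fewer than $s_{j+1}=2^{j+1}d$ arms. Unfrozen points have volume less than $s_{j+1}$, and frozen points need no reads. So each coordinate costs $O(4^jd)$. This settles small nodes, and leaves only $O(1)$ bottlenecks to compute at other nodes.

We compute a bottleneck by Prim's algorithm with fixed tie-breaking. Starting from $u$, repeatedly *expand* the newest vertex by computing its incident weights, and then add the heaviest edge leaving the current set. Stop when a target vertex is reached or no edge leaves the set. In the first case, the bottleneck is the least weight added. Marked vertices are never expanded, and expanding $v$ takes at most $2^{j+1}\mathrm{vol}(v)$ reads.

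The order $v_1,v_2,\dots$ in which the search would visit vertices, if never stopped, does not depend on $U$. Each $v_i$ was selected for marking by round $j+1$ independently, with probability $\pi_i=\min(1,\mathrm{vol}(v_i)/s_{j+1})$. So the expected volume expanded is at most
$$\sum_i\mathrm{vol}(v_i)\prod_{i'\le i}(1-\pi_{i'})\le s_{j+1}\sum_i\pi_i\prod_{i'<i}(1-\pi_{i'})\le s_{j+1}.$$

The conditioning on $o$ matters only when $o$ marks a vertex $v$, and then it affects only $U_v$. That vertex is the start of the search. Its volume is less than $s_{j+1}$, since it was not marked earlier. In all cases the expected number of reads is $O(2^js_{j+1})=O(4^jd)$. ∎

*Proof of Theorem 1.2 for regular matroids.* Let $\pi_{o,j}$ be the probability that operation $o$ is performed in round $j$, and let $\Pi_j=\sum_o\pi_{o,j}$.

The cuts in round $j$ detach disjoint sets of nodes, each of volume at least $s_j$. Each point frozen in that round has volume at least $s_j$. Vertex $v$ is marked in that round with probability at most $\mathrm{vol}(v)/s_j$. Hence
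$$\Pi_j=O(n/s_j)=O(k2^{-j}).$$

Choose $o$ with probability $\pi_{o,j}/\Pi_j$, draw $U$ conditioned on $o$ being performed in round $j$, and set $G_j=(\Pi_j/k)\Delta_o$. Put $G_j=0$ if $\Pi_j=0$ or $j\ge J$. By (2), $\sum_j\mathbb EG_j(\mu)=\mathrm{val}$.

By Lemma 4.3, $G_j$ is $O(2^{-j})$-Lipschitz and is evaluated with $O(4^jd)$ expected reads. Let $Z_{2j,\ell}$ be the variables that Lemma 3.2 produces from $G_j$, and let $Z_{2j+1,\ell}=0$. These satisfy the hypotheses of Lemma 3.1. ∎

## 5 A Lower Bound over Finite Fields

In this section we prove the lower bound in Theorem 1.4. The upper bound is in Appendix B. Fix a square $q=p^s\ge121$. Constants in this section may depend on $p$.

### 5.1 A Matroid That Detects Codewords

Write $c*c'$ for the coordinatewise product of two vectors.

**Lemma 5.1.** *Let $m=(\sqrt q-1)\,q^{i/2}$ with $i\ge1$. There is a linear code $C\subseteq\mathbb F_q^m$ of dimension $a\ge m/8$ such that every nonzero vector of*
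$$D=\mathrm{span}\{c*c':c,c'\in C\}$$
*has more than $m/2$ nonzero coordinates.*

*Proof.* Garcia and Stichtenoth [GS96] construct a curve over $\mathbb F_q$ with more than $m$ rational points and genus at most $q^{i/2}\le m/10$. Take the functions whose only pole is at one fixed rational point and has order less than $m/4$. Evaluate them at $m$ other rational points. A nonzero sum of products of two such functions has fewer than $m/2$ zeros. By Riemann–Roch, $a\ge m/4-m/10$. ∎

Every nonzero $c\in C$ also has weight more than $m/2$, because $c*c$ has the same support as $c$.

Let $u_1,\dots,u_m\in\mathbb F_q^a$ be the columns of a generator matrix of $C$. Let $\bar e_i$ be the image of the $i$th unit vector in $\mathbb F_q^m/C$. For $i\in[m]$ and $\xi\in\mathbb F_q$, define
$$z_{i,\xi}=(\bar e_i,\ \xi u_i)\in(\mathbb F_q^m/C)\oplus\mathbb F_q^a .$$
These vectors span the whole space, which has dimension $m$. For $x\in\mathbb F_q^m$, let $m-\kappa(x)$ be the rank of $z_{1,x_1},\dots,z_{m,x_m}$.

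**Lemma 5.2.** *If $x\in D^\perp$, then $\kappa(x)=a$. If $x$ is uniform in $\mathbb F_q^m$, then $\Pr[\kappa(x)\ge a/2]\le2q^{-a/2}$.*

*Proof.* We have $\sum_ic_iz_{i,x_i}=0$ exactly when $c\in C$ and $\langle x,c*c'\rangle=0$ for all $c'\in C$. This proves the first claim.

For nonzero $c\in C$, the map $c'\mapsto c*c'$ is injective on $C$, since any two nonzero codewords have intersecting supports. So $c$ is a dependency with probability $q^{-a}$. Hence $\mathbb E\,q^{\kappa(x)}\le2$, and Markov's inequality finishes the proof. ∎

### 5.2 The Hard Instances

Let $m$ be the largest length allowed by Lemma 5.1 with $qsm\le k$. If there is none, then $k=O(1)$, and we apply Proposition 1.3 to a direct sum of $k$ parallel classes of nearly equal size. Otherwise $m>k/(sq^{3/2})$. Put
$$b=\Big\lfloor \frac n{2qsm}\Big\rfloor\ge1,\qquad\gamma=32q^{3/2}\varepsilon,$$
and take $c_p$ small enough that $\gamma\le1/4$.

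Fix a basis $\omega_1,\dots,\omega_s$ of $\mathbb F_q$ over $\mathbb F_p$. *Group* $i$ has an arm $(i,\xi,h,r)$ for all $\xi\in\mathbb F_q$, $h\in[s]$ and $r\in[b]$. This arm is represented by $\omega_hz_{i,\xi}$, viewed as a vector over $\mathbb F_p$. The groups have rank $sm$ and contain at most $n/2$ arms in total. Add $k-sm$ coloops, and then add loops until there are $n$ arms.

An instance is specified by $x\in\mathbb F_q^m$ and $(r_1,\dots,r_m)\in[b]^m$. All arms are Bernoulli. The arms $(i,x_i,h,r_i)$ have mean $1/2+\gamma$, and all others have mean $1/2$. By (1),
$$\mathrm{val}=\frac12+\frac{\gamma s\,(m-\kappa(x))}k .$$

We compare two priors. In both, the $r_i$ are independent and uniform. Under $\mathsf P$, the word $x$ is uniform in $D^\perp$. Under $\mathsf Q$, it is uniform in $\mathbb F_q^m$. By Lemma 5.2, with probability at least $0.99$ the value under $\mathsf Q$ exceeds the value under $\mathsf P$ by more than
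$$\frac{\gamma sa}{2k}\ge\frac{\gamma}{16q^{3/2}}=2\varepsilon .$$

### 5.3 Analysis of the Lower Bound

The *transcript* of an algorithm consists of its random bits, its choices and the observed rewards.

**Lemma 5.3.** *There is a constant $\theta>0$ such that, for every algorithm taking at most $\theta^2mb/\gamma^2$ samples, the transcripts under $\mathsf P$ and $\mathsf Q$ have total variation distance at most $0.1$.*

*Proof.* Put $\alpha=1/(8q^2)$ and $\theta=(\alpha/140)^2$. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The density of the prior $\mathsf P$ with respect to $\mathsf Q$ is $\sum_{c\in D}\chi(\langle c,x\rangle)$.

The likelihood of a transcript factors over the groups, even for an adaptive algorithm. So under $\mathsf Q$ the $x_i$ remain independent given the transcript. The likelihood ratio of the transcript is therefore
$$\Lambda=\sum_{c\in D}\ \prod_{i=1}^m\mathbb E_{\mathsf Q}\big[\chi(c_ix_i)\mid\text{transcript}\big].$$
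Let $\rho_i=\max_{\xi\ne0}\big|\mathbb E_{\mathsf Q}[\chi(\xi x_i)\mid\text{transcript}]\big|$.

Suppose that $\sum_i\rho_i\le\alpha m$. Every nonzero $c\in D$ has weight more than $m/2$. By the inequality of arithmetic and geometric means, its term has modulus at most $(2\alpha)^{m/2}$. Hence
$$|\Lambda-1|\le q^m(2\alpha)^{m/2}=2^{-m}. \tag{3}$$

We next bound $\mathbb E_{\mathsf Q}\rho_i$. Let $T_i$ be the number of samples taken from group $i$, and let $\tau=\theta b/\gamma^2$. Consider the algorithm that stops just before $T_i$ would exceed $\tau$. Let $\mathsf Q_{\xi,r}$ be the law of its transcript given $(x_i,r_i)=(\xi,r)$. Let $\mathsf Q_0$ be the law when all arms of group $i$ have mean $1/2$. The other groups are drawn from $\mathsf Q$ in both cases.

By (4) in Appendix A, the average of $\mathrm{KL}(\mathsf Q_0\|\mathsf Q_{\xi,r})$ over $(\xi,r)$ is at most $4\gamma^2\tau/(qb)\le4\theta$. By Pinsker's inequality, the average of $\|\mathsf Q_0-\mathsf Q_{\xi,r}\|_1$ is at most $\sqrt{8\theta}$.

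For the stopped algorithm, the expected $\ell_1$ distance between the posterior of $x_i$ and the uniform distribution equals the average of $\|\mathsf Q_\xi-\bar{\mathsf Q}\|_1$. Here $\mathsf Q_\xi$ averages $\mathsf Q_{\xi,r}$ over $r$, and $\bar{\mathsf Q}$ averages over both indices. By the triangle inequality, this is at most $2\sqrt{8\theta}\le6\sqrt\theta$.

The $\ell_1$ distance of the posterior from uniform bounds $\rho_i$, and stopping changes nothing when $T_i\le\tau$. Since $\rho_i\le1$,
$$\mathbb E_{\mathsf Q}\rho_i\le\mathsf Q[T_i>\tau]+6\sqrt\theta .$$
The algorithm takes at most $\theta m\tau$ samples, so at most $\theta m$ groups have $T_i>\tau$. Thus $\mathbb E_{\mathsf Q}\sum_i\rho_i\le7\sqrt\theta\,m=\alpha m/20$.

By Markov's inequality, (3) holds with probability at least $0.95$. The total variation distance is $\mathbb E_{\mathsf Q}(1-\Lambda)_+\le0.05+2^{-m}\le0.1$. ∎

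*Proof of the lower bound in Theorem 1.4.* Suppose that an algorithm for Basis-Value uses at most $T$ samples in expectation on every instance. Stop it after $100T$ samples, so that it is still correct with probability at least $0.65$.

Its output is within $\varepsilon$ of the value under $\mathsf P$ with probability at least $0.65$ under $\mathsf P$, and at most $0.36$ under $\mathsf Q$. By Lemma 5.3,
$$100T>\theta^2mb/\gamma^2=\Omega(n\varepsilon^{-2}). \qquad ∎$$

## 6 An Algorithm for Small Subdeterminants

In this section we prove Theorem 1.5. We may assume that $k$ is large in terms of $\beta$ and $\varepsilon$.

Let $A$ be the representing matrix. By Cauchy–Binet, $\det(AA^\top)\le2^ne^{2\beta k}\le e^{3\beta k}$. Let $v_e$ be the columns of $W=(AA^\top)^{-1/2}A$. Then $WW^\top=I$ and $\|v_e\|\le1$.

For $X\subseteq S$, put $Y=\sum_{e\in X}v_ev_e^\top$. This matrix has rank $\mathrm{rank}(X)$, and its eigenvalues lie in $[0,1]$. Set $\eta=\varepsilon/8$ and $h=\lceil e^{3\beta/\eta}\ln(1/\eta)\rceil$.

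**Lemma 6.1.** *We have $0\le\mathrm{tr}\,(I-Y)^h-(k-\mathrm{rank}(X))\le2\eta k$.*

*Proof.* The product of the nonzero eigenvalues of $Y$ is the sum of the Gram determinants of the maximal independent subsets of $X$. Extend one such subset to a basis $B$. Adding vectors of norm at most one cannot increase a Gram determinant. So the product is at least $\det(A_B)^2/\det(AA^\top)\ge e^{-3\beta k}$.

Hence at most $\eta k$ nonzero eigenvalues are smaller than $e^{-3\beta/\eta}$. Each of the other nonzero eigenvalues contributes at most $\eta$ to the trace. ∎

Let $F_1,\dots,F_h$ be independent random sets, each containing every arm independently with probability $\pi=k^{-1/(2h)}$. Define
$$Y_i=\pi^{-1}\sum_{e\in X\cap F_i}v_ev_e^\top,\qquad R_i=(I-Y_1)\cdots(I-Y_i),\qquad T(X)=\mathrm{tr}\,R_h .$$

**Lemma 6.2.** *The variable $T(X)$ has mean $\mathrm{tr}\,(I-Y)^h$ and variance at most $hk^{3/2}$.*

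*Proof.* We have
$$\mathbb E(I-Y_i)^2=(I-Y)^2+(\pi^{-1}-1)\sum_{e\in X}\|v_e\|^2v_ev_e^\top\preceq\pi^{-1}I .$$
With $R_0=I$, this gives $\mathbb E\|R_i\|_F^2\le k\pi^{-i}$.

The sequence $\mathrm{tr}\big(R_i(I-Y)^{h-i}\big)$, for $0\le i\le h$, is a martingale from $\mathrm{tr}\,(I-Y)^h$ to $T(X)$. Put $H=(I-Y)^{h-i}R_{i-1}$. The $i$th increment is
$$\sum_{e\in X}\big(1-\pi^{-1}\mathbf 1[e\in F_i]\big)\,v_e^\top Hv_e .$$
Its conditional variance is at most $\pi^{-1}\|W^\top HW\|_F^2\le\pi^{-1}\|R_{i-1}\|_F^2$. Summing over $i$ gives at most $hk\pi^{-h}=hk^{3/2}$. ∎

*Proof of Theorem 1.5.* Let $w$ be a lazily generated vector of empirical means, with $O(\varepsilon^{-2}\ln n)$ samples per arm. With probability at least $0.9$, we have $\|w-\mu\|_\infty\le\varepsilon/4$. Output
$$1-\frac1k\int_0^1T(S^{\ge\tau})\,d\tau .$$
This reads only the arms in $F_1\cup\dots\cup F_h$.

Given $w$, the mean of the output is within $\varepsilon/4$ of $\mathrm{OPT}(S,w)/k$, by (1) and Lemmas 6.1 and 6.2. Its variance is at most $hk^{-1/2}$. Chebyshev's inequality gives correctness for large $k$. The expected number of samples is $O(h\pi n\varepsilon^{-2}\ln n)=O_{\beta,\varepsilon}(n^{1-1/(4h)})$. ∎

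## 7 Future Work

We have determined the worst-case cost of estimating the optimal value for regular and partition matroids, up to logarithms, and for matroids over a fixed finite field, up to constants.

A natural next question is whether every proper minor-closed class of binary matroids admits a bound of the form $d\cdot\mathrm{poly}(1/\varepsilon)$. Our lower bound rests on asymptotically good codes, and Nelson and van Zwam [NvZ15] argue from matroid structure theory that such classes contain none. It is also open whether Theorem 1.5 holds for all real-representable matroids. Finally, we have not tried to optimize the logarithmic factor in Theorem 1.2, and that theorem does not cover general laminar or transversal matroids.

## References

- [AA18] S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.*, 2018.
- [BG15] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
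- [BGGS21] S. Bravyi, D. Gosset, D. Grier, L. Schaeffer. Classical algorithms for Forrelation. arXiv:2102.06963.
- [BHJM26] K. Banihashem, M. Hajiaghayi, M. JafariRaviz, D. Mittal. Matroid algorithms under size-sensitive independence oracles. arXiv:2605.00201.
- [BHR05] E. Ben-Sasson, P. Harsha, S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM J. Comput.*, 2005.
- [CC06] H. Chen, R. Cramer. Algebraic geometric secret sharing schemes and secure multi-party computations over small fields. *CRYPTO*, 2006.
- [CGL16] L. Chen, A. Gupta, J. Li. Pure exploration of multi-armed bandit under matroid constraints. *COLT*, 2016.
- [CLK+14] S. Chen, T. Lin, I. King, M. Lyu, W. Chen. Combinatorial pure exploration of multi-armed bandits. *NIPS*, 2014.
- [CRT05] B. Chazelle, R. Rubinfeld, L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM J. Comput.*, 2005.
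- [DK14] M. Dinitz, G. Kortsarz. Matroid secretary for regular and decomposable matroids. *SIAM J. Comput.*, 2014.
- [Ele10] G. Elek. Betti numbers are testable. In *Fete of Combinatorics and Computer Science*, 2010.
- [EMM06] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- [GH19] M. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.*, 2019.
- [Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- [GS96] A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.
- [HNT16] A.-L. Haji-Ali, F. Nobile, R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.*, 2016.
- [Lüc94] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.*, 1994.
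- [NvZ15] P. Nelson, S. van Zwam. On the existence of asymptotically good linear codes in minor-closed classes. *IEEE Trans. Inf. Theory*, 2015.
- [Pel92] R. Pellikaan. On decoding by error location and dependent sets of error positions. *Discrete Math.*, 1992.
- [Sey80] P. Seymour. Decomposition of regular matroids. *J. Combin. Theory Ser. B*, 1980.
- [WBH+22] Y. Wang, T. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.
- [ZCL14] Y. Zhou, X. Chen, J. Li. Optimal PAC multiple arm identification with applications to crowdsourcing. *ICML*, 2014.

## A Preliminaries in Probability

**Lemma A.1.** *Suppose that a random number $\nu$ of arms are chosen one after another, possibly adaptively, and each mean is estimated from $N$ fresh samples. The errors $\xi_1,\dots,\xi_\nu$ satisfy*
$$\mathbb E\max_{i\le\nu}\xi_i^2\le\frac{\ln(1+\mathbb E\nu)+2}N .$$

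*Proof.* Put $\xi_i=0$ for $i>\nu$. Hoeffding's inequality gives $\Pr[N\xi_i^2>x]\le2e^{-2x}$, so $\mathbb E(N\xi_i^2-\ln i)_+\le i^{-2}$. Moreover,
$$N\max_i\xi_i^2\le\ln(1+\nu)+\sum_i(N\xi_i^2-\ln i)_+ .$$
Take expectations and apply Jensen's inequality. ∎

We also use the chain rule for adaptive sampling. Suppose that two instances differ only on a set $A$ of Bernoulli arms, whose means are $1/2$ in the first instance and $1/2+\gamma$ in the second, with $\gamma\le1/4$. Then the laws of the transcripts satisfy
$$\mathrm{KL}(\text{first}\,\|\,\text{second})\le4\gamma^2\,\mathbb E_{\text{first}}[\text{number of samples from }A]. \tag{4}$$
By convexity, this remains true when the other arms are drawn from a common prior. Pinsker's inequality states that $\|\mathsf P-\mathsf Q\|_1\le\sqrt{2\,\mathrm{KL}(\mathsf P\|\mathsf Q)}$.

## B Missing Proofs

*Proof of Proposition 1.3.* Take Bernoulli arms that all have mean $1/2$. For each of the $b$ disjoint bases, form an alternative instance by raising the means on that basis by $3\varepsilon$. This raises $\mathrm{val}$ by $3\varepsilon$. A correct algorithm therefore produces transcripts at total variation distance at least $1/3$, and so at divergence at least $2/9$.

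If the algorithm uses $T$ expected samples on the first instance, then by (4) the $b$ divergences sum to at most $36\varepsilon^2T$. Hence $T\ge b/(162\varepsilon^2)$. ∎

*Proof of the upper bound in Theorem 1.4.* We use a variant of median elimination [EMM06]. Suppose that in round $r\ge0$ the set $A$ of remaining arms has $N>2k$ elements. Put $\sigma_r=(3/4)^r\varepsilon/100$, and sample each arm of $A$ exactly $\lceil\sigma_r^{-2}\rceil$ times. Let $w$ be the vector of empirical means and let $\xi_e=|w_e-\mu_e|$, so that $\mathbb E\xi_e\le\sigma_r$.

Let $h=\lfloor N/(2k)\rfloor$. For $i=1,\dots,h$, let $B_i$ be a $w$-optimal basis of the restriction to $A\setminus(B_1\cup\dots\cup B_{i-1})$. Keep $A'=\bigcup_iB_i$. This set has rank $k$ and at most $N/2$ elements.

Let $O$ be a $\mu$-optimal basis of $A$. For every $i$, each $e\in O\setminus A'$ is spanned by the arms of $B_i$ with empirical mean at least $w_e$. By (1), $\mathrm{OPT}(B_i\cup(O\cap A'),w)\ge\sum_{e\in O}w_e$. It follows that
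$$\mathrm{OPT}(A',\mu)\ge\mathrm{OPT}(A,\mu)-2\sum_{e\in O}\xi_e-\sum_{e\in B_i}\xi_e .$$
For some $i$, the last sum is at most $\frac1h\sum_{e\in A}\xi_e$. Since $N/h\le4k$, the expected loss in $\mathrm{val}$ is at most $6\sigma_r$.

When at most $2k$ arms remain, sample each of them $\lceil\sigma_0^{-2}\rceil$ times and return the empirical value. The total expected error is at most $6\sum_r\sigma_r+2\sigma_0=0.26\varepsilon$, so Markov's inequality gives correctness. The number of samples is $O\big(\sum_rn2^{-r}\sigma_r^{-2}+k\varepsilon^{-2}\big)=O(n\varepsilon^{-2})$. ∎

*Proof of Lemma 4.1.* Seymour's theorem [Sey80] states that a regular matroid is graphic, is cographic, is isomorphic to the ten-element matroid $R_{10}$, or is a 1-, 2- or 3-sum of two regular matroids $\mathcal M_1,\mathcal M_2$ with fewer elements. In the last case, binary representations of the two matroids are glued along a subspace $L$ of dimension $0$, $1$ or $2$. The nonzero vectors of $L$ are their common elements, and these elements are then deleted.

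We prove items 1–3 by induction, for unrooted trees, since item 3 is symmetric in the two sides of an edge. One node suffices in the basic cases. For a sum, take trees for $\mathcal M_1$ and $\mathcal M_2$.

We claim that each tree has a node containing all of $L\setminus\{0\}$. This is clear if $\dim L\le1$. If $\dim L=2$, then for every tree edge, two of the three nonzero vectors of $L$ occur on the same side. The span of that side contains $L$. Orient the edge toward that side, and let $t$ be a sink. A nonzero vector of $L$ that occurs at another node lies in the spans of both sides of an edge at $t$. By item 3 it belongs to $P_t$, which proves the claim.

Join these two nodes by an edge. The intersection at the new edge is $L$. The intersections at the old edges do not change, because the two ambient spaces meet only in $L$, and $L$ was already spanned by the side being enlarged. Now replace every $P_t$ by its intersection with the span $V$ of the arms. This replaces each edge subspace by its intersection with $V$ and preserves items 1–3.

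For item 4, root the tree. Suppose that a non-root node $c$ has $\mathrm{rank}(P_c)=\dim L_c$. Then $P_c$ is contained in the point set of its parent, so we may delete $c$ and attach its children to that parent. After all such deletions, item 3 gives
$$k=\mathrm{rank}(P_{\mathrm{root}})+\sum_{c\ne\mathrm{root}}\big(\mathrm{rank}(P_c)-\dim L_c\big),$$
where every term of the sum is at least one. Hence there are at most $k$ non-root nodes, and $\sum_t\mathrm{rank}(P_t)\le k+2k$. ∎
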